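\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sH}{\mathsf H}
\newcommand{\E}{\mathbb E}
\begin{document}
\title{Exact Deterministic Identification Rates of Binary Symmetric Channels on an Open Set of Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic identification (DID) over the binary symmetric channel with crossover probability $\delta$ when both error probabilities decay exponentially. For every $\delta\in(0,1/2)$, we prove that the optimal rate equals an explicit random-coding expression on a nonempty open set of exponent pairs. For $\delta\ge1/4$ this set contains a segment of equal exponents, and for $\delta\le0.11$ it contains points where the rate exceeds the Shannon capacity. For equal exponents, we also find the limit of the normalized rate--reliability curve as $\delta\to1/2$, except at its single jump. The main converse bounds the number of neighbors of every codeword at each distance up to a threshold, and compares this bound with linear-programming estimates.
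\end{abstract}

\section{Introduction}

In event-triggered communication, a receiver often needs to know only whether one particular message was sent. Ahlswede and Dueck~\cite{AD} formalized this task as identification. Without encoder randomization, its capacity over a binary symmetric channel (BSC) is one bit per use~\cite{JaJa,AC,SPBD}, which is more than the Shannon capacity.

The price of reliability in deterministic identification (DID) was studied by Colomer, Deppe, Boche and Winter~\cite{CDBW}, who gave packing and covering bounds for general channels. For Gaussian and Bernoulli channels with continuous input, matching bounds are now known to leading order for small exponents~\cite{Gauss,Bern}. For the BSC with errors $\exp(-\Theta(n^\alpha))$, Liu, Yao, Yan, Ma and Hu~\cite{Liu} bound the rate, in bits, between $1-h(C_1n^{-(1-\alpha)/2})$ and $1-h(C_2n^{-(1-\alpha)})$. Their converse uses only the minimum distance of the code. When $\alpha=1$, the two bounds are different constants. To our knowledge, the optimal rate has not been determined at any pair of positive exponents where it is nonzero.

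This paper treats the case $\alpha=1$. For every BSC, we replace the two bounds by an equality on a nonempty open set of exponents. For equal exponents, we determine the very noisy limit of the curve away from one point. We make no claim about $\alpha<1$.

Our strategy follows the work of Litsyn~\cite{Litsyn}, Burnashev~\cite{Bur}, and Barg and McGregor~\cite{BM} on transmission below the critical rate. Lower bounds on the distance distribution come from~\cite{Litsyn,AB}, and the descent to smaller distances when error events overlap appears in~\cite{BM}. In identification, each false message has its own error constraint, so the effect of many neighbors must be captured differently. We show that too many neighbors at one distance cannot be decodable over a certain test channel, and then that a minimal such family is decodable. We also use posterior sampling, which Alrabiah and Guruswami~\cite{AG} applied to rate bounds for codes, and an extrinsic-information inequality of the kind used in area theorems~\cite{MMRU}.

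\section{Problem Formulation}

Logarithms are natural. We write $\bar x=1-x$ and $x\wedge y=\min\{x,y\}$, with $h$ the binary entropy, $d(\cdot\|\cdot)$ the binary divergence and $|\cdot|$ the Hamming weight. For $0<\delta<1/2$, put
\[
m=1-2\delta,\quad \ell=\ln(\bar\delta/\delta),\quad D=m\ell,\quad
B=-\ln\bigl(2\sqrt{\delta\bar\delta}\bigr),\quad C=\ln2-h(\delta).
\]

\subsection{Deterministic Identification Codes}

Let $W_u$ be the output law of $\mathrm{BSC}(\delta)$ on input $u\in\mathbb F_2^n$.

\begin{definition}
A DID code with exponents $E_1,E_2>0$ is a set $\mathcal C\subseteq\mathbb F_2^n$ with regions $\mathcal D_u\subseteq\mathbb F_2^n$ such that
\[
W_u(\mathcal D_u^c)\le e^{-nE_1},\qquad W_v(\mathcal D_u)\le e^{-nE_2}
\qquad(u,v\in\mathcal C,\ u\ne v).
\]
Let $N^*$ be the largest size of such a code. The lower and upper limits of $n^{-1}\ln N^*$ are denoted by $\underline R(E_1,E_2)$ and $\overline R(E_1,E_2)$, and by $R(E_1,E_2)$ when they agree.
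\end{definition}

\subsection{Random-Coding Expressions}

For $s\in[0,1]$, let
\[
\mu(s)=-\ln(\delta^{1-s}\bar\delta^s+\delta^s\bar\delta^{1-s}),\quad
\tau_s=\delta^{1-s}\bar\delta^se^{\mu(s)},\quad
G(s)=\frac{\mu(s)}{1-s},\quad w_s=\frac1{1+e^{G(s)}},
\]
where $G(1)=D$. Put $d_1(s)=d(\tau_s\|\delta)$, $d_2(s)=d(\tau_s\|\bar\delta)$ and $\sigma(s)=-\mu''(s)=\ell^2\operatorname{sech}^2(\ell(s-\frac12))$. Then
\begin{equation}\label{tilt}
G=d_1+\frac{s\,d_2}{1-s},\qquad d_1'=s\sigma,\qquad d_2'=-(1-s)\sigma,\qquad G'=\frac{d_2}{(1-s)^2}.
\end{equation}
Thus $w_sd_2(s)$ decreases from $D/2$ to $0$. Given $0<E_2<D/2$, let $s$ solve $w_sd_2(s)=E_2$, write $w=w_s$, and define
\[
R_0(E_1,E_2)=\ln2-h(w)+w\,d(\tau_s\|\delta)-E_1 .
\]
For $x,\alpha,\tau\in[0,1]$, put $J_1=\bar x\,d(\alpha\|\delta)+x\,d(\tau\|\delta)$ and $J_2=\bar x\,d(\alpha\|\delta)+x\,d(\tau\|\bar\delta)$, and define
\[
R_L(E_1,E_2)=\min\bigl\{\ln2-h(x)+[J_1-E_1]^+:\ J_2\le E_2,\ d(\bar x\alpha+x\tau\|\delta)\le E_1\bigr\}.
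\]

\subsection{Auxiliary Coding-Theoretic Results}

For $0<w<1/2$, the Elias bound and the first linear-programming bound~\cite{MRRW} are
\[
R_E(w)=\ln2-h(t),\quad t=\tfrac12(1-\sqrt{1-2w});\qquad
R_M(w)=h(\theta),\quad\theta=\tfrac12-\sqrt{w\bar w}.
\]
The next lemma is a form of the known estimates in~\cite{Litsyn,AB}. We prove it because we need the convexity of $k'$. The eigenvector argument is that of~\cite{NS}.

\begin{lemma}\label{LP}
Let $R_*$ be $R_E(w)$ or $R_M(w)$. There is a nondecreasing $C^1$ function $k$ on $[0,w]$, with $k'$ convex and
\[
k(0)=-R_*,\qquad k(w)=h(w)-\ln2,\qquad k'(w)=\ln(\bar w/w),
\]
with the following property. In any sequence of binary codes of size $N\ge e^{nR}$, where $R>R_*$, some codeword has at least $e^{n(R+k(x_n\wedge w))-o(n)}$ codewords at distance $x_nn$, for some $0<x_n\le w+o(1)$.
\end{lemma}

\begin{proof}
It suffices to find $f$ such that $\sum_{u,v\in\mathcal C}f(|u\oplus v|)\ge N^2$, $f(xn)\le e^{-nk(x\wedge w)+o(n)}$, and $f(j)\le0$ for $j>wn+o(n)$. Indeed, the diagonal terms then contribute at most $Ne^{nR_*+o(n)}\le N^2/2$, and the pigeonhole principle applies to the rest.

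For $R_E$, let $i=\lfloor tn\rfloor$ and $\omega=2i(n-i)/n$. Put
\[
f(j)=2^n\tbinom ni^{-2}(\omega+1-j)\tbinom j{j/2}\tbinom{n-j}{i-j/2}
\]
for even $j$, and $f(j)=0$ for odd $j$. The last two factors count the spheres of radius $i$ through two words at distance $j$. The $N_z$ codewords on the sphere centered at $z$ have average distance at most $\omega$ over all ordered pairs. Hence $\sum f\ge2^n\binom ni^{-2}\sum_zN_z^2\ge N^2$. We may take
\[
k(x)=2h(t)-(1+x)\ln2-\bar x\,h\Bigl(\frac{t-x/2}{\bar x}\Bigr),\qquad
k'(x)=-\frac12\ln\Bigl(1-\frac{1-2w}{\bar x^2}\Bigr).
\]
This function has the stated properties.

For $R_M$, let $A$ be the adjacency matrix of the cube. Let $\phi\ge0$ be the unit Perron vector of its restriction to the words of weight within $\sqrt n$ of $\theta n$. The vector $\phi$ is radial, so $\phi(z)\le\binom n{|z|}^{-1/2}$. Testing with the latter vector shows that the eigenvalue satisfies $\lambda\ge(1-2w)n-o(n)$. Moreover, $A\phi\ge\lambda\phi$ on the whole cube. Put
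\[
\Lambda(|u|)=\sum_z\phi(z)(-1)^{u\cdot z},\qquad f(j)=(n-2j-\lambda+1)\Lambda(j)^2 .
\]
The Fourier coefficients $((A-\lambda+1)\phi)*\phi$ of $f$ are nonnegative, and the constant one is at least $1$. So $\sum f\ge N^2$.

Define $\zeta=\zeta(x)\in[-\ln(1-2\theta),\frac12\ln(\bar w/w)]$ by
\[
x=\frac12-\frac{\cosh\zeta-(1-2\theta)}{2\sinh\zeta},\qquad\text{so that}\qquad
\frac{dx}{d\zeta}=\frac{1-(1-2\theta)\cosh\zeta}{2\sinh^2\zeta}.
\]
This derivative is nonnegative and decreasing, so $\zeta$ is increasing and convex on $[0,w]$. Let $y=\tanh(\zeta/2)$. Since $e^{2\zeta}\le\bar x/x$, the modulus of $(1-z)^{xn}(1+z)^{\bar xn}$ on the circle $|z|=y$ is largest at $z=y$. Its coefficients, the Krawtchouk values $K_i(xn)$, therefore satisfy $|K_i(xn)|\le y^{-i}(1+y)^ne^{-\zeta xn}$. This gives $\Lambda(xn)^2\le e^{-nk(x)+o(n)}$ for $x\le w$, where
\[
k(x)=h(\theta)+2\bigl[\theta\ln y-\ln(1+y)+\zeta x\bigr].
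\]
The bracket is stationary in $\zeta$, so $k'=2\zeta$. The endpoint values follow from $y=\theta/\bar\theta$ at $x=0$ and $y^2=\theta/\bar\theta$ at $x=w$. For $w<x\le w+o(1)$, use Parseval's bound $\binom nj\Lambda(j)^2\le2^n$.
\end{proof}

\section{Rate--Reliability Asymptotics of the BSC}

\begin{theorem}[Exact rate]\label{main}
Let $0<\delta<1/2$.
\begin{enumerate}
\item[(a)] If $0<E_2<D/2$ and
\begin{equation}\label{window}
R_E(w)\wedge R_M(w)<R_0(E_1,E_2)<\ln2-h(w)+\frac{w(\tau_s-\delta)^2}{2\bar w},
\end{equation}
then $R(E_1,E_2)=R_0(E_1,E_2)$. For $\delta\ge1/4$, the open set \eqref{window} contains a segment of the line $E_1=E_2$.
\item[(b)] For every $\delta$, there is a nonempty open set of pairs $(E_1,E_2)$ on which $R=R_0>0$. For $\delta\le0.11$, it can be chosen so that $R_0>C$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Very noisy limit]\label{noisy}
Fix $\eta>0$ with $\eta\ne1/4$. As $\delta\uparrow1/2$, both $\underline R(\eta C,\eta C)/C$ and $\overline R(\eta C,\eta C)/C$ tend to
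\[
\varrho(\eta)=\begin{cases}
\infty,&\eta<1/4,\\
\bigl(1-\sqrt{2\sqrt\eta-1}\,\bigr)^2,&1/4<\eta\le6-4\sqrt2,\\
2-2\sqrt{2\eta},&6-4\sqrt2\le\eta\le1/2,\\
0,&\eta\ge1/2.
\end{cases}
\]
\end{theorem}

The achievability parts follow from a bound valid for all parameters.

\begin{proposition}\label{ach}
For all $E_1,E_2>0$ we have $\underline R\ge R_L$, and $R_L\ge R_0$ when $E_2<D/2$. If some $\tau$ satisfies $d(\tau\|\delta)\le2E_1$ and $d(\tau\|\bar\delta)\le2E_2$, then $R=0$; otherwise $R_L>0$. In particular, $\underline R(E,E)>0$ if and only if $E<B/2$.
\end{proposition}

\begin{remark}
Condition \eqref{window} is explicit. For example, $\delta=1/4$ and $s=0.555$ give $R(E,E)\approx0.0405$ at $E\approx0.0474$. For $\delta<1/4$, the set constructed in part (b) lies near the axis $E_2=0$. In Theorem~\ref{noisy}, $\varrho(\eta)\to1$ as $\eta\downarrow1/4$, so the limiting curve rises to the Shannon capacity and then jumps.
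\end{remark}

\medskip\noindent\emph{Geometric preparation.}
For $x\in[0,1]$, let $\tau(x)$ be the least $\tau\in[\delta,\bar\delta]$ with $x\,d(\tau\|\bar\delta)\le E_2$, and put
\[
g(x)=x\,d(\tau(x)\|\delta)-E_1 .
\]
Both functions are continuous and nondecreasing, and $g(x)\le Dx-E_1$. Under the hypotheses of Proposition~\ref{spec} below, $e^{ng(x)}$ will bound the number of neighbors at distance $xn$. We first compare $g$ with the function of Lemma~\ref{LP}.

\begin{lemma}\label{tangent}
If $0<E_2<D/2$ and $R_0>R_*$, then $R_0+k\ge g$ on $[0,w]$.
\end{lemma}

\begin{proof}
Let $x_1=E_2/D$ and $\psi=R_0+k-g$. On $[0,x_1]$ we have $g=-E_1$, so $\psi>0$. For $x>x_1$ we have $\tau(x)=\tau_s$, where $s=s(x)$ is the increasing solution of $x\,d_2(s)=E_2$. By \eqref{tilt},
\[
g'=G(s),\qquad g''=\frac{d_2^3}{E_2(1-s)^3\sigma}.
\]
In particular, $\psi(w)=\psi'(w)=0$.

We claim that $g''$ is nonincreasing. With $c=-(1-s)\sigma'/\sigma$, logarithmic differentiation reduces the claim to $(3+c)d_2\le3(1-s)^2\sigma$. Since $\sigma$ is log-concave,
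\[
d_2(s)=\int_s^1(1-z)\sigma(z)\,dz\le(1-s)^2\sigma(s)I(c),\qquad I(c)=\int_0^1(1-z)e^{-cz}\,dz .
\]
For $c\ge0$, we have $I\le1/2$ and $cI\le1$. For $-3\le c\le0$, convexity and $I(-3)<2$ give $I\le(1-c)/2$. In both cases $(3+c)I\le3$, and the case $c<-3$ is trivial.

Thus $\psi'$ is convex on $(x_1,w]$. If $\psi$ were negative somewhere, there would be $x_1<x_2<x_3<w$ with $\psi'(x_2)<0<\psi'(x_3)$. This is impossible for a convex function vanishing at $w$.
\end{proof}

\medskip\noindent\emph{Proof of achievability.}
We use the method of types. Fix $\epsilon>0$, let $E_i'=E_i+\epsilon$, and take $0<R<R_L(E_1',E_2')\le\ln2$. By Markov's inequality for a random generator matrix, there is a linear code of rate $R-o(1)$ in which each codeword has at most
\begin{equation}\label{gv}
2(n+1)e^{n(R-\ln2+h(x))}
\end{equation}
other codewords at distance $xn$, for every $x$.

Given $u$, a codeword $v$ at distance $xn$, and an output $y$, let $\tau$ and $\alpha$ be the fractions of ones in $y\oplus u$ on and off the support of $u\oplus v$. A given pair $(\alpha,\tau)$ has probability at most $e^{-nJ_1}$ under $W_u$ and at most $e^{-nJ_2}$ under $W_v$. Put $y$ in $\mathcal D_u$ if $d(|y\oplus u|/n\,\|\,\delta)\le E_1'$ and $J_2>E_2'$ for every $v\ne u$. The type-II error is then at most $(n+1)^2e^{-nE_2'}$.

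Under $W_u$, the first condition fails with probability at most $(n+1)e^{-nE_1'}$. If only the second fails, then some $v$ yields a triple $(x,\alpha,\tau)$ feasible for $R_L(E_1',E_2')$. For such a triple with $J_1\le E_1'$, the bound \eqref{gv} is below $1$ for large $n$, so no such $v$ exists. Otherwise, \eqref{gv} times $e^{-nJ_1}$ is at most $2(n+1)e^{-nE_1'}$. A union bound over the polynomially many triples shows that the code has exponents $(E_1,E_2)$ for large $n$. Letting $\epsilon\downarrow0$ and using compactness gives $\underline R\ge R_L$.

Next, put $\rho=s/(1-s)$. We have $d(\tau\|\delta)+\rho\,d(\tau\|\bar\delta)=G(s)+(1+\rho)d(\tau\|\tau_s)$, so every feasible triple satisfies $J_1\ge xG(s)-\rho E_2$. The function $xG(s)-h(x)$ is smallest at $x=w$, and hence $R_L\ge R_0$. Finally, $R_L=0$ forces $x=1/2$, $J_1\le E_1$ and $J_2\le E_2$, which gives a $\tau$ as in Proposition~\ref{ach}.\qed

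\medskip\noindent\emph{Proof of converse.}
Fix $\epsilon>0$ and consider DID codes with exponents $(E_1+\epsilon,E_2+\epsilon)$. After a translation, any chosen codeword may be taken to be $0$. Let $T^\tau$ be the memoryless binary channel that outputs $1$ with probability $\delta$ on input $0$ and with probability $\tau$ on input $1$. All error terms below are uniform in the code and in $x$.

\begin{lemma}\label{undec}
Let $0\in\mathcal C$, and let $F\subseteq\mathcal C$ be a nonempty set of words of weight $xn>0$. Suppose that $\tau\in[\delta,\bar\delta]$, $x\,d(\tau\|\bar\delta)\le E_2$ and $|F|\ge e^{n(x\,d(\tau\|\delta)-E_1)}$. Then every decoder for $F$ over $T^\tau$ has average success probability $o(1)$.
\end{lemma}

\begin{proof}
Let $\mathcal A_v$, $v\in F$, be disjoint decoding sets. Under $T^\tau_v$, the sums $\ln(T^\tau_v/W_v)$ and $\ln(T^\tau_v/W_0)$ have independent terms bounded by $\ell$ in absolute value. Their means are $nx\,d(\tau\|\bar\delta)$ and $nx\,d(\tau\|\delta)$. Chebyshev's inequality gives
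\[
T^\tau_v(\mathcal A_v)\le o(1)+e^{n(E_2+\epsilon/2)}W_v(\mathcal D_0)+e^{n(x\,d(\tau\|\delta)+\epsilon/2)}W_0(\mathcal A_v\setminus\mathcal D_0).
\]
The sets $\mathcal A_v\setminus\mathcal D_0$ are disjoint subsets of $\mathcal D_0^c$. The average over $F$ is therefore at most $o(1)+2e^{-n\epsilon/2}$.
\end{proof}

A single word is always decodable. Hence, for large $n$, no two codewords are at a distance $xn$ with $g(x)\le0$. This also completes the proof of Proposition~\ref{ach}. If $\tau$ is as stated there, we may assume $\tau\in[\delta,\bar\delta]$. For any $0<\gamma<1/2$, apply Lemma~\ref{undec} with $(1-2\gamma)E_i$ in place of $E_i$. The minimum distance then exceeds $(1/2-\gamma)n$, and the Plotkin bound gives $R=0$. For equal exponents, the best choice is $\tau=1/2$, and $d(1/2\|\delta)=B$.

To count neighbors, define $\sH$ on $(0,1/4]$ by $\sH(y\bar y)=h(y)$. With $P=y\bar y$ and $\lambda=\ln(\bar y/y)$, we have $\sH'(P)=\lambda\coth(\lambda/2)$. Differentiation in $\lambda$ shows that
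\begin{equation}\label{Hfacts}
P\sH'(P)=\frac{\lambda}{2\sinh\lambda}\ \text{ increases with }P,\qquad
\sH'(P)+\ln P\ \text{ increases with }P\text{ from }0 .
\end{equation}
For $w'\in(0,1/2)$, consider the following two hypotheses.

\smallskip\noindent\textbf{(H1)} With $\Delta(x)=\tau(x)-\delta$, there is $\gamma>0$ such that $g(x)\le x\Delta(x)^2/(2\bar x)-\gamma$ for all $x\in[0,w']$.

\smallskip\noindent\textbf{(H2)} There are $E\in(0,E_1]$, $p\in[\delta,1/2)$, $p_0,p_1\in(0,1/2)$, $x^*>0$ and $\chi\in(0,1)$ such that $E\le D$, $\tau(E/D)\ge\bar p$, and
\begin{gather}
(D-\mathcal B)x'+\bar x\,d(p\|p_0)+x\,d(p\|p_1)<E\qquad(0\le x\le w',\ 0\le x'\le x^*),\label{H2a}\\
2p\bar p\chi<(1-2p)^2x^*,\qquad x^*\Theta>Dw'-E,\label{H2b}
\end{gather}
where
\[
\mathcal B=-\ln\bigl(\sqrt{p_0\bar p_1}+\sqrt{p_1\bar p_0}\bigr),\qquad
\Theta=\frac{(1-2p)^2}{2(1-\chi)}\Bigl(\sH'(p\bar p)-\ln\frac{2-\chi}{2-2\chi}\Bigr).
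\]

\begin{proposition}\label{spec}
Assume (H1) or (H2). For large $n$, every codeword has at most $e^{ng(x)}$ codewords at distance $xn$, for all $0<x\le w'$.
\end{proposition}

\begin{proof}
Take the smallest $x$ at which the bound fails for some codeword, and translate that codeword to $0$. We know that $g(x)>0$ and that all distances in the code exceed $nE_1/D$. Choose a set $F$ of $\lfloor e^{ng(x)}\rfloor+1$ codewords of weight $xn$. By the minimality of $x$ and the size of $F$,
\begin{equation}\label{inner}
\#\{v'\in F:|v\oplus v'|=x'n\}\le2e^{ng(x\wedge x')}\qquad(v\in F,\ x'>0).
\end{equation}
We decode $F$ over $T^{\tau(x)}$ with success probability bounded away from zero, which contradicts Lemma~\ref{undec}.

\smallskip\noindent\textbf{Case 1.} \emph{(H1) holds.}
Write $\hat v=2v-\mathbf 1$ and $\Delta=\Delta(x)$. When $v$ is sent,
\[
\tilde Y:=Y-\tfrac12(\delta+\tau(x))\mathbf 1=\tfrac12\Delta\hat v+Z,
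\]
where the $Z_i$ are independent and centered, each with range of length $1$. Call $v'$ a candidate if $|\langle\hat v',\tilde Y\rangle-n\Delta/2|\le n^{2/3}$. The sent word is a candidate with probability $1-o(1)$.

Let $|v\oplus v'|=x'n$ and $q=1-2x'$. If $q\ge0$ and both words are candidates, then
\[
\langle\hat v'-q\hat v,Z\rangle\ge n\Delta(1-q)/2-2n^{2/3}.
\]
Since $\|\hat v'-q\hat v\|^2=n(1-q^2)$, Hoeffding's inequality bounds the probability of this event by $\exp(-n\Delta^2x'/(2\bar x')+o(n))$. If $q<0$, a candidate $v'$ has $\langle\hat v',Z\rangle\ge n\Delta/2-n^{2/3}$, which has probability at most $\exp(-n\Delta^2/2+o(n))$. By (H1) and monotonicity, both exponents are at least $g(x\wedge x')+\gamma$. By \eqref{inner}, the sent word is the only candidate with probability $1-o(1)$.

\smallskip\noindent\textbf{Case 2.} \emph{(H2) holds.}
Here $\tau(x)\ge\bar p$ and $\delta\le p$, so $\mathrm{BSC}(p)$ is a degraded version of $T^{\tau(x)}$. It suffices to decode over $\mathrm{BSC}(p)$. Let $V$ be uniform on $F$, let $Y$ be the output, and draw $V'$ from the posterior of $V$ given $Y$.

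We first show that $V'$ is rarely a near miss. Call $(v,y)$ typical if the numbers of flips on and off the support of $v$ are within $n^{2/3}$ of $pxn$ and $p\bar xn$. The pairs $(V,Y)$ and $(V',Y)$ have the same law, and both are typical with probability $1-o(1)$. Let $Q$ be the channel that flips zeros with probability $p_0$ and ones with probability $p_1$. If $(v,y)$ and $(v',y)$ are both typical, then the $\mathrm{BSC}(p)$ probability of $y$ given $v$ equals
\[
e^{n(\bar x\,d(p\|p_0)+x\,d(p\|p_1))+o(n)}\sqrt{Q_v(y)Q_{v'}(y)} .
\]
The square root sums over all $y$ to $e^{-\mathcal B|v\oplus v'|}$. By \eqref{inner}, \eqref{H2a} and $g(x')\le Dx'-E$,
\begin{equation}\label{gap}
\mathbb P(0<|V\oplus V'|\le x^*n)=o(1).
\end{equation}

We next bound the mean distance $\xi=\E|V\oplus V'|/n$. Put $P_0=p\bar p$, $y_i=\mathbb P(Y_i=1|Y_{\setminus i})$ and $\chi_i=1-P_0/(y_i\bar y_i)$. Bayes' rule gives
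\[
\mathbb P(V_i\ne V_i')=\frac{2P_0\,\E\chi_i}{(1-2p)^2}.
\]
Let $\mathcal I(z)=\sH(P_0/(1-z))-\sH(P_0)$. By \eqref{Hfacts}, this function is convex, and $\mathcal I(0)=0$. Since $H(Y)\ge\sum_iH(Y_i|Y_{\setminus i})$,
\[
\ln|F|\ge H(Y)-nh(p)\ge\sum_i\E\,\mathcal I(\chi_i)\ge n\,\mathcal I\Bigl(\frac{(1-2p)^2\xi}{2P_0}\Bigr).
\]
Also $\sH'(P)\ge\sH'(P_0)-\ln(P/P_0)$ for $P\ge P_0$. Integrating, and using the concavity of the logarithm, yields
\[
\mathcal I(\chi)\ge\frac{P_0\chi}{1-\chi}\Bigl(\sH'(P_0)-\ln\frac{2-\chi}{2-2\chi}\Bigr)
\]
whenever $\chi$ lies in the domain of $\mathcal I$. Fix $x^{**}<x^*$ that still satisfies \eqref{H2b}. If $\xi\ge x^{**}$, then convexity gives $\ln|F|\ge n\xi\Theta\ge nx^{**}\Theta$. For large $n$ this contradicts $|F|\le2e^{n(Dw'-E)}$. So $\xi<x^{**}$, and Markov's inequality with \eqref{gap} gives
\[
\mathbb P(V'=V)\ge1-x^{**}/x^*-o(1).
\]
Some deterministic decoder does at least as well.
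\end{proof}

\begin{proposition}\label{red}
Let $0<E_2<D/2$ and $R_0>R_E(w)\wedge R_M(w)$. If (H1) or (H2) holds for some $w'>w$, then $\overline R(E_1+\epsilon,E_2+\epsilon)\le R_0(E_1,E_2)$ for every $\epsilon>0$.
\end{proposition}

\begin{proof}
Suppose that infinitely many of the codes have rate at least $R>R_0$. By Lemma~\ref{LP} and Proposition~\ref{spec}, any limit point $x\in[0,w]$ of $x_n$ satisfies $R+k(x)\le g(x)$. This contradicts Lemma~\ref{tangent}.
\end{proof}

Since $R_0$ is continuous, Propositions~\ref{ach} and~\ref{red} give $R=R_0$ on any open set where the hypotheses of Proposition~\ref{red} hold. It remains to exhibit such sets.

\medskip\noindent\emph{Proof of Theorem~\ref{main}(a).}
The function
\[
\Phi(x,\tau)=x\,d(\tau\|\delta)-\frac{x(\tau-\delta)^2}{2\bar x}
\]
is nondecreasing in both variables on $[0,1/2]\times[\delta,\bar\delta]$. This follows from $d(\tau\|\delta)\ge2(\tau-\delta)^2$ and $\partial_\tau d(\tau\|\delta)\ge4(\tau-\delta)$. The upper inequality in \eqref{window} says that $\Phi(w,\tau(w))<E_1$. It persists at some $w'>w$, and (H1) follows.

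Now let $\delta\ge1/4$, so that $B<0.144$. We show that, for all $s\in[1/2,1]$ and $w=w_s$,
\begin{equation}\label{nonempty}
0\le\Gamma:=R_M(w)-\ln2+h(w)<\tfrac12e^{-G(s)}(\tau_s-\delta)^2 .
\end{equation}
The first inequality is $k(0)\le k(w)$. For the second, put $\beta=Bs$. We have $\mu(s)=B-\ln\cosh((2s-1)\ell/2)$ and $B=\ln\cosh(\ell/2)$, so the concavity of $z\mapsto\ln\cosh\sqrt z$ gives $G\le4\beta$. Hence $\theta=\frac12(1-\operatorname{sech}(G/2))\le\beta^2$. Using $h(\theta)\le\theta\ln(e/\theta)$ and $\ln2-h(w)\ge\frac12(1-2w)^2=2\theta\bar\theta$, we obtain
\[
\Gamma\le\theta\bigl(\ln(1/\theta)-1+2\theta\bigr)\le\beta^2\bigl(2\ln(1/\beta)-1+2\beta^2\bigr).
\]
Concavity of $\tanh$ gives $\tau_s-\delta\ge sm$, and $m^2=1-e^{-2B}\ge2Be^{-B}$. Thus \eqref{nonempty} follows from
\[
Be^B\cdot e^{4\beta}\bigl(2\ln(1/\beta)-1+2\beta^2\bigr)<1 .
\]
The left side decreases in $\beta\in(0,0.144]$. Its value at $\beta=B/2$ increases with $B$ and is below $0.95$ at $B=0.144$. This proves \eqref{nonempty}.

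On the line $E_1=E_2$, we have $R_0-\ln2+h(w)=w(2\tau_s-1)\ell$. This vanishes at $s=1/2$. As $s\to1$, it tends to $wD\ge2wm^2$, which exceeds the right side of \eqref{nonempty}. By continuity, it lies strictly inside the window \eqref{nonempty} for an interval of $s$.\qed

\medskip\noindent\emph{Proof of Theorem~\ref{main}(b).}
By part (a), we may assume $\delta\le1/4$. Let $w_1=1/(1+e^D)$. Take $R_*=R_E(w_1)$ for $\delta\le0.11$ and $R_*=R_M(w_1)$ otherwise. Define $E^*$, $c$ and $r$ by
\[
E^*=\ln(2\bar w_1)-R_*=w_1(D/2-c),\qquad r=\delta/w_1 .
\]
We verify \eqref{H2a} and \eqref{H2b} for
\[
E=E^*,\quad w'=w_1,\quad p=\delta,\quad x^*=0.78w_1,\quad
\frac{p_0}{\bar p_0}=\frac{\delta}{2\bar\delta},\quad\frac{p_1}{\bar p_1}=\frac{\delta}{8\bar\delta}.
\]
These choices give
\begin{gather*}
2\mathcal B=\ell-\ln\tfrac98-\ln(\bar p_0\bar p_1)\ge\ell-0.12+0.48\delta,\\
d(\delta\|p_0)\le(\ln2-\tfrac12)\delta,\qquad d(\delta\|p_1)\le(\ln8-\tfrac78)\delta .
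\end{gather*}
The lower bound for $2\mathcal B$ is at most $\ell\le2D$. So it suffices to have $\chi<0.39m^2/(r\bar\delta)$ and $c<\beta_1\wedge\beta_2$, where
\begin{align*}
\beta_1&=\ell(0.11+0.56\delta)-0.194r-0.825\delta-0.047,\\
\beta_2&=\Bigl(\frac{0.39}{1-\chi}-\frac12\Bigr)D-\frac{0.39\,m^2}{1-\chi}\ln\frac{2-\chi}{2-2\chi}.
\end{align*}
Three observations reduce this check on an interval of $\delta$ to values at its endpoints.

First, $D$, $m$ and $\ell(0.11+0.56\delta)$ decrease with $\delta$. For the last, use $\ell\le1/(6\delta)+\ln6-1$. The functions $\delta e^D=\bar\delta e^{-2\delta\ell}$ and $\bar\delta/m^2$ are log-convex, and $\delta\bar\delta/m^2$ is convex. Hence $r=\delta+\delta e^D$ and $r\bar\delta/m^2$ are convex. The latter tends to $1$ as $\delta\to0$, and is below $0.983$, $1.050$, $1.247$, $1.466$, $2.050$ at $\delta=0.11$, $0.13$, $0.17$, $0.20$, $0.25$.

Second, for $R_E$ we have
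\[
c=-\frac12\Bigl[\frac{\sH(w_1/2)}{w_1/2}+\ln w_1\Bigr]-\Bigl(\frac1{w_1}-\frac12\Bigr)\ln\bar w_1 .
\]
The bracket increases with $w_1$, by \eqref{Hfacts}. The last term, with its sign, stays in $[1,1.003]$ for $\delta\le0.11$. So $c$ exceeds its value at the left endpoint by at most $0.003$. To four decimals, $c=0.1534$, $0.1300$, $0.1027$, $0.0797$ at $\delta=0^+$, $0.02$, $0.05$, $0.08$.

Third, $R_M$ is convex, because $R_M'(w)=-2z\operatorname{arsinh}(1/z)$ with $z=(1-2w)/(2\sqrt{w\bar w})$. For this choice $E^*$ is concave in $w_1$, so $E^*/w_1$ is concave in $1/w_1=1+e^D$. On an interval where $D$ varies by $L$, Hoeffding's lemma shows that $D$ exceeds its chord, as a function of $e^D$, by at most $L^2/8$. So $c$ exceeds the larger of its endpoint values by at most $L^2/16$. To four decimals, $c=0.0335$, $-0.0265$, $-0.0975$, $-0.1209$, $-0.1246$ at $\delta=0.11$, $0.13$, $0.17$, $0.20$, $0.25$.

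Replacing each quantity by its less favorable endpoint bound gives the following table.
\[
\begin{array}{c|c|c|r|r|r}
\delta&r\le&\chi&c\le&\beta_1\ge&\beta_2\ge\\\hline
(0,0.02]&1&0.39&0.157&0.214&0.343\\
(0.02,0.05]&0.859&0.39&0.134&0.151&0.205\\
(0.05,0.08]&0.758&0.39&0.106&0.117&0.142\\
(0.08,0.11]&0.703&0.39&0.083&0.084&0.102\\
(0.11,0.13]&0.672&0.37&0.037&0.062&0.070\\
(0.13,0.17]&0.661&0.31&-0.018&0.009&0.005\\
(0.17,0.20]&0.660&0.26&-0.094&-0.033&-0.015\\
(0.20,0.25]&0.684&0.19&-0.115&-0.112&-0.035
\end{array}
\]
Thus \eqref{H2a} and \eqref{H2b} hold, and in particular $E^*>0$. Being strict, they persist for some $0<E<E^*$, $w'>w_1$ and $p>\delta$. Let $E_1$ range over an open interval whose closure lies in $(E,E^*)$. As $E_2\downarrow0$,
\[
w\to w_1,\qquad\tau(E/D)\to\bar\delta>\bar p,\qquad R_0\to\ln(2\bar w_1)-E_1>R_* .
\]
So Proposition~\ref{red} applies on an open rectangle.

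For $\delta\le0.11$, we have $r\ge e^{-2\delta\ell}>0.63>1/(2\bar\delta)$. This says that $w_1<2\delta\bar\delta$, and therefore $R_E(w_1)>C$.\qed

\medskip\noindent\emph{Proof of Theorem~\ref{noisy}.}
We have $C\sim m^2/2$. Minimizing the distance from $(1,0)$ to a truncated disc shows that
\begin{equation}\label{limitprog}
\varrho(\eta)=\min\bigl\{[(1-a)^2+b^2-\eta]^+:\ (1-a)^2\le\eta,\ a^2+(1-b)^2\le\eta\bigr\},
\end{equation}
with $\min\emptyset=\infty$.

For achievability, write a minimizer of $R_L$ as $\alpha=\frac12(1-m(a+b))$ and $\tau=\frac12(1-m(a-b))$. Along any sequence on which $R_L/C$ is bounded, $x\to1/2$. By Pinsker's inequality, $(a,b)$ stays bounded, and each of its limit points is feasible in \eqref{limitprog}. Along the corresponding subsequence, $\liminf J_1/C\ge(1-a)^2+b^2$. Hence $\liminf R_L/C\ge\varrho(\eta)$. The converse has two cases.

\smallskip\noindent\textbf{Case 1.} $\eta>6-4\sqrt2$.
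Uniformly in $s$,
\[
w_s=\tfrac12+O(m^2),\quad \tau_s-\delta=sm+O(m^3),\quad
d_1=2s^2m^2+O(m^4),\quad d_2=2(1-s)^2m^2+O(m^4).
\]
Also $R_M(w_s)=o(C)$ and $\ln2-h(w_s)=o(C)$. For $\eta<1/2$, it follows that $s\to1-\sqrt{\eta/2}$ and $R_0/C\to2s^2-\eta=2-2\sqrt{2\eta}$. In the limit, \eqref{window} reads $0<2s^2-\eta<s^2$, which is exactly $6-4\sqrt2<\eta<1/2$. So Theorem~\ref{main}(a) applies for all $\delta$ near $1/2$. The range $\eta\ge1/2$ follows by monotonicity.

\smallskip\noindent\textbf{Case 2.} $1/4<\eta\le6-4\sqrt2$.
Choose $a,b\in(0,1)$ with
\[
\eta_0:=\max\{(1-a)^2,\ a^2+(1-b)^2\}<\eta .
\]
This is possible with $b^2$ arbitrarily close to $\varrho(\eta)$. Use the alphabet $\{\pm1\}$, and let $U$ be uniform on a DID code with both exponents $\eta C$. Let $X$ be the output of the BSC with $\E[X_i|U]=mbU_i$, and draw $V$ from the posterior of $U$ given $X$. Given $(U,X,V)$, draw independent signs $Y_i$ with means
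\[
(1-m)X_i+m\bigl(a-(1-m)b\bigr)U_i .
\]
Suppose that, along a sequence of blocklengths, the code rate exceeds the capacity $(b^2+o(1))C$ of the channel $U\to X$ by a fixed amount. The strong converse to the channel coding theorem gives $\mathbb P(V=U)\to0$.

Given $U$, the $Y_i$ are independent with means $maU_i$. Their divergence per letter from $W_U$ is $((1-a)^2+o(1))C$, which is below $\eta C$ for small $m$. The change of measure in Lemma~\ref{undec} gives $\mathbb P(Y\notin\mathcal D_U)\to0$. For $u\ne v$, data processing gives
\[
\KL(P_{Y|u,v}\|W_v)\ge n\eta C\,\mathbb P(Y\in\mathcal D_u|u,v)-\ln2 .
\]
Consequently,
\begin{equation}\label{KLlow}
\E\,\KL(P_{Y|U,V}\|W_V)\ge n\eta C-o(n).
\end{equation}

On the other hand, $Y^{i-1}$ and $Y_i$ are independent given $(U,V,X_{\setminus i})$. Hence $H(Y|U,V)\ge\sum_iH(Y_i|U,V,X_{\setminus i})$, and
\[
\E\,\KL(P_{Y|U,V}\|W_V)\le\sum_i\E\,\KL(P_{Y_i|U,V,X_{\setminus i}}\|W_{V_i}).
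\]
Let $\nu=\E[U_i|X_{\setminus i}]$. Given $(U,V,X_{\setminus i})$, the probability that $X_i=z$ is proportional to
\[
\frac{(1+mbU_iz)(1+mbV_iz)}{1+mb\nu z}.
\]
So $Y_i$ has conditional mean $m(aU_i+b(V_i-\nu))+O(m^2)$, and its divergence from $W_{V_i}$ is
\[
\frac{m^2}2\bigl[a(U_i-\nu)-(1-b)(V_i-\nu)-(1-a)\nu\bigr]^2+O(m^3).
\]
Given $X_{\setminus i}$, the law of $(U_i,V_i)$ is within $O(m)$ of that of two independent signs with mean $\nu$. The conditional expectation of the square is therefore
\[
(1-\nu^2)\bigl(a^2+(1-b)^2\bigr)+\nu^2(1-a)^2+O(m)\le\eta_0+O(m).
\]
These error terms do not depend on $n$ or on the code. For small $m$, this contradicts \eqref{KLlow}. Hence $\limsup\overline R/C\le b^2$.\qed

\section{Conclusion}

For every BSC, random coding attains the optimal DID rate on a nonempty open set of error exponents. For equal exponents, the very noisy limit of the rate--reliability curve is determined except at $\eta=1/4$. At fixed $\delta$, the positive rates outside the sets of Theorem~\ref{main} remain undetermined, and so does exactness at equal exponents for general $\delta<1/4$.

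\end{document}
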